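# A Resonance Criterion for the Lexicographic Ky Fan Inequality with a Merely Monotone Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the one-projection subgradient algorithm of Anh, Thuy and Anh for a strongly monotone Ky Fan inequality posed on the solution set of a variational inequality in a real Hilbert space. The lower-level mapping is monotone and bounded on bounded sets, and its sum with the normal cone is maximal monotone. We prove that a run with bounded subgradients converges strongly if certain trigonometric sums of its parameters tend to zero in mean square with respect to spectral measures determined by the lower level. When the normalizing constant $\mu$ of the algorithm exceeds the supremum of the norm of the lower-level mapping, this condition is also necessary for convergence on all upper-level problems.

It follows that weak closedness and Lipschitz continuity can be deleted from the known convergence theorem. In a separable space, paramonotonicity can be deleted too, in the following sense. Above an explicit threshold for $\mu$, the iterates converge in measure with respect to $\mu$, provided they depend measurably on it. They converge for almost every such $\mu$ if the step sizes $\lambda_k$ and regularization parameters $\alpha_k$ satisfy $\sum\lambda_k\alpha_k^2<\infty$. This condition is sharp among those given by a nonincreasing majorant of $\alpha_k$.

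**Keywords** Ky Fan inequalities · Variational inequalities · Paramonotonicity · Viscosity · Contraction semigroups · Spectral measures

**Mathematics Subject Classification (2020)** 65K15 · 47H05 · 47H20 · 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, let $g:C\times C\to\mathbb R$, and let $F:C\rightrightarrows\mathcal H$. Put
$$S:=\{x\in C:\ \exists u\in F(x)\text{ with }\langle u,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The *lexicographic Ky Fan inequality* $LKF(g,F,C)$ is the problem
$$\text{Find }x^*\in S\text{ such that }g(x^*,x)\ge0\quad\forall x\in S.$$
It includes the following problems.

1. *Bilevel variational inequalities.* Take $g(x,y)=\langle G(x),y-x\rangle$ with $G:C\to\mathcal H$.
2. *The nearest solution problem.* For $g(x,y)=\langle x-c,y-x\rangle$, the solution is the projection of $c$ onto $S$.
3. *Selection of a saddle point.* Take for $F$ the operator of a convex–concave function. It is monotone, but even for bilinear games it need not be paramonotone.

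Building on the work of Maingé [12], Anh, Thuy and Anh [1] proposed the iteration
$$d^k=F(x^k)+\alpha_kw^k,\qquad x^{k+1}=\mathrm{Pr}_C\Big(x^k-\frac{\lambda_k}{\max\{\mu,\|d^k\|\}}\,d^k\Big),$$
where $w^k$ is a subgradient of $g(x^k,\cdot)$ at $x^k$. Their Theorem 1 gives strong convergence when $g$ is strongly monotone and $F$ is paramonotone, weakly closed and Lipschitz continuous. The parameters need only satisfy $\sum\lambda_k^2<\infty$, $\alpha_k\to0$ and $\sum\alpha_k\lambda_k=\infty$. A related method for equilibrium constraints appears in [17]. The hypotheses on $F$ serve to identify weak cluster points, as Bruck's demipositivity [7] does for semigroups.

For merely monotone operators, the results known to us restrict the variation of the regularization parameter. This is so for iterative regularization [6, 11]. For the Tikhonov flow, Cominetti, Peypouquet and Sorin [8] proved strong convergence when the parameter has bounded variation, and gave a counterexample without this hypothesis. Boţ and Nguyen [4, Theorem 2.7] also treat slowly varying parameters. Recent methods for hierarchical variational inequalities [3, 16] give rates for polynomially decaying parameters and allow a merely monotone upper level. We do not pursue those two directions.

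Our aim is to determine when the unchanged algorithm of [1] converges for a given monotone $F$ and given parameters. Although the problem is nonlinear, the answer is a linear condition. The only obstruction is resonance between the parameters and those trajectories of the lower-level flow that move rigidly. Under assumptions (B1)–(B4) below, and for bounded subgradients, we prove the following.

* A run without resonance converges strongly (Theorem 1). If $\mu>\sup_C\|F\|$, absence of resonance is necessary and sufficient for convergence for all admissible $g$. In a separable space it is tested by one finite measure depending only on $F$ and $C$ (Corollary 1).
* Paramonotonicity suffices for every $\mu$, without weak closedness or Lipschitz continuity. So does bounded variation of $\{\alpha_k\}$, without paramonotonicity (Corollary 2).
* Let $\mathcal H$ be separable and let $\mu$ exceed an explicit threshold. Without paramonotonicity or any restriction on the variation of $\{\alpha_k\}$, every subsequence of indices has a further subsequence along which the iterates converge for almost every $\mu$. If $\sum\lambda_k\alpha_k^2<\infty$, the whole sequence does (Theorem 2). Examples 1 and 2 show that this summability condition and the presence of a threshold cannot be dropped.

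The main tool is Lemma 5, which splits weak limits of averaged trajectories into an orbit of one fixed orthogonal group and a remainder with decaying correlations. It is a nonlinear analogue of Foguel's decomposition [10]. It also plays, without compactness, the role of the Dafermos–Slemrod description of limit sets [9]. Its proof was suggested by the theory of positive commutators [14]. The passage from decaying correlations to convergent means is the idea of Blum and Hanson [2]. Comparing an explicit scheme with a flow is standard; see [13].

Section 2 contains the assumptions and the lemmas on the flow. Section 3 gives the convergence analysis, and Section 4 gives examples.

## 2 Preliminaries

We write $\mathrm{Pr}_K$ for the projection onto a closed convex set $K$, and $N_C$ for the normal cone of $C$. A monotone mapping $F$ is *paramonotone* if $u\in F(x)$, $u'\in F(x')$ and $\langle u-u',x-x'\rangle=0$ imply $u'\in F(x)$. The bifunction $g$ is *$\rho$-strongly monotone* if $g(x,y)+g(y,x)\le-\rho\|x-y\|^2$ on $C\times C$. We set
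$$\partial_2g(x,x):=\{w:\ g(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$
Our assumptions are as follows.

* **(B1)** $g$ is $\rho$-strongly monotone with $\rho>0$. For each $x\in C$, the function $g(x,\cdot)$ is convex and lower semicontinuous, $g(x,x)=0$, and $\partial_2g(x,x)\ne\emptyset$.
* **(B2)** $F$ has nonempty values, is monotone and is bounded on bounded subsets of $C$. The operator $A:=F+N_C$ is maximal monotone.
* **(B3)** $S\neq\emptyset$, and $LKF(g,F,C)$ has a solution $x^*$.
* **(B4)** $\mu>0$, $\lambda_k\ge0$, $\alpha_k\ge0$, $\sum\lambda_k^2<\infty$, $\alpha_k\to0$ and $\sum\alpha_k\lambda_k=\infty$.

The set $S=A^{-1}(0)$ is closed and convex, and $x^*$ is unique by (B1). Every single-valued hemicontinuous monotone mapping that is bounded on bounded sets satisfies (B2) [15, Theorem 3]. Condition (B4) is equivalent to the parameter assumption of [1].

**Lemma 1** [5, Theorem 3.1] *For each $x\in C$ there is a unique Lipschitz curve $y:[0,\infty)\to C$ with $y(0)=x$ and $-\dot y(t)\in Ay(t)$ a.e. Its Lipschitz constant is at most $\inf\{\|u\|:u\in Ax\}$. The distance between two such curves is nonincreasing.*

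We call these curves *trajectories*. The constant trajectories are the points of $S$.

**Lemma 2** [18] *Let $c_k,\delta_k\ge0$ and $\epsilon_k\in[0,1]$ satisfy $c_{k+1}\le(1-\epsilon_k)c_k+\delta_k$ and $\sum\delta_k<\infty$. Then $\{c_k\}$ is bounded. If $\sum\epsilon_k=\infty$, then $c_k\to0$.*

A curve $v:\mathbb R\to C$ is a *rigid trajectory* if:

* $v(s+\cdot)$ is a trajectory for every $s$;
* the means $T^{-1}\int_0^Tv(t)\,dt$ converge strongly to a point $\bar v$;
* $\langle v(t)-\bar v,v(s)-\bar v\rangle$ depends only on $t-s$.

Such a curve is bounded, hence Lipschitz on $\mathbb R$. By Bochner's theorem there is a finite symmetric measure $\sigma_v$ on $\mathbb R$ with
$$\langle v(t)-\bar v,v(s)-\bar v\rangle=\hat\sigma_v(t-s):=\int e^{i\omega(t-s)}\,d\sigma_v(\omega).$$
Thus, for every finite measure $\pi$ on $\mathbb R$,
$$\Big\|\int(v(t)-\bar v)\,d\pi(t)\Big\|^2=\int\Big|\int e^{i\omega t}\,d\pi(t)\Big|^2d\sigma_v(\omega).\tag{1}$$
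This quantity is unchanged if $\pi$ is translated or reflected. Convergence of the means gives $\sigma_v(\{0\})=0$.

**Lemma 3** *If $v$ is a rigid trajectory, then $\bar v\in S$ and $\mathrm{Pr}_S\,v(t)=\bar v$ for all $t$. If $F$ is paramonotone, then $v$ is constant.*

*Proof* Let $y$ be the trajectory starting at $\bar v\in C$. We have $\|y(\tau)-v(t+\tau)\|\le\|\bar v-v(t)\|=\|\bar v-v(t+\tau)\|$, so
$$\|y(\tau)-\bar v\|^2\le2\langle y(\tau)-\bar v,v(t+\tau)-\bar v\rangle.$$
Averaging in $t$ gives $y(\tau)=\bar v$, that is, $\bar v\in S$.

For $q\in S$, the function $\|v(t)-q\|$ is nonincreasing, hence so is $\langle v(t)-\bar v,\bar v-q\rangle$. The means of the latter over $[0,T]$ and $[-T,0]$ tend to zero, so it vanishes identically. Thus $\mathrm{Pr}_S\,v(t)=\bar v$.

Let $F$ be paramonotone, and take $\bar u\in F(\bar v)\cap(-N_C(\bar v))$. For a.e. $t$, write $-\dot v=u+n$ with $u\in F(v)$ and $n\in N_C(v)$. Since $\|v-\bar v\|$ is constant,
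$$0=\langle u-\bar u,v-\bar v\rangle+\langle\bar u,v-\bar v\rangle+\langle n,v-\bar v\rangle.$$
All three terms are nonnegative, so they vanish. Hence $\bar u\in F(v)$ and $\langle\bar u,x-v\rangle=\langle\bar u,x-\bar v\rangle\ge0$ for all $x\in C$. Therefore $v(t)\in S$, and so $v(t)=\bar v$. □

For the rest of this section we translate the origin so that $0\in S$. Then $\|y(t)\|$ is nonincreasing along every trajectory. We extend trajectories by $y(t)=y(0)$ for $t<0$.

A sequence $\{\pi_n\}$ of probability measures on $\mathbb R$ is *diffuse* if
$$\sup_t\pi_n([t,t+1])\to0\quad\text{and}\quad\pi_n((-\infty,0])\to0.$$
A curve $z:\mathbb R\to C$ is a *limit curve* if there are trajectories $y_n$ with bounded initial points and a diffuse sequence $\{\pi_n\}$ such that
$$\int y_n(t+h)\,d\pi_n(t)\rightharpoonup z(h)\quad\forall h\in\mathbb R.\tag{2}$$
The integrals in (2) are uniformly bounded and uniformly Lipschitz in $h$. Hence every such sequence $(y_n,\pi_n)$ has a subsequence defining a limit curve, and limit curves are bounded and Lipschitz. Time shifts of limit curves are limit curves.

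**Lemma 4** *Let $z,z'$ be limit curves and let $y$ be a trajectory.*

(i) *For each $h$, the function $\tau\mapsto\|y(\tau)\|^2-2\langle y(\tau),z(h+\tau)\rangle$ is nonincreasing on $[0,\infty)$.*

(ii) *The function $h\mapsto\langle z(h),z'(h)\rangle$ is nondecreasing.*

(iii) *There are a Hilbert space $\mathcal K$, a group $(U_h)_{h\in\mathbb R}$ of orthogonal operators on $\mathcal K$, a vector $e$ whose orbit spans a dense subspace, and a linear contraction $Q:\mathcal K\to\mathcal H$ such that $z(h)=QU_he$.*

*Proof* Let $\psi_n$ be uniformly bounded continuous functions that are nonincreasing on $[0,\infty)$. Then, for $h<h'$,
$$\int[\psi_n(t+h)-\psi_n(t+h')]\,d\pi_n(t)\to0.\tag{3}$$
Indeed, the set $\{t<-h\}$ has vanishing measure. By Fubini's theorem, the integral over its complement is at most the variation of $\psi_n$ on $[0,\infty)$ times $\sup_s\pi_n([s-h',s-h])$.

(i) For $0\le\tau<\tau'$ and $t+h\ge0$,
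$$\|y(\tau')-y_n(t+h+\tau')\|^2\le\|y(\tau)-y_n(t+h+\tau)\|^2.$$
Expand, integrate with respect to $\pi_n$, and use (2) and (3) with $\psi_n=\|y_n\|^2$.

(ii) Let $(y_n',\pi_n')$ define $z'$. Apply (i) to the trajectory $y_n'(t+h+\cdot)$, integrate with respect to $\pi'_n$, and use (2) and (3) again.

(iii) The kernels $\int\langle y_n(t+h),y_n(t+h')\rangle\,d\pi_n(t)$ are positive semidefinite, uniformly bounded and uniformly Lipschitz. A subsequence therefore converges pointwise. Apply (3) to $\|y_n\|^2$ and to $\|y_n(\cdot+d)-y_n\|^2$, $d\ge0$. By polarization, the limit kernel has the form $\kappa(h-h')$.

The Hilbert space generated by this kernel provides $\mathcal K,U,e$ with $\langle U_he,U_{h'}e\rangle=\kappa(h-h')$. By Jensen's inequality and weak lower semicontinuity of the norm,
$$\Big\|\sum_ic_iz(h_i)\Big\|^2\le\sum_{i,j}c_ic_j\kappa(h_i-h_j)=\Big\|\sum_ic_iU_{h_i}e\Big\|^2.$$
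Thus $U_he\mapsto z(h)$ extends to a linear contraction. □

**Lemma 5** *There are a closed subspace $\mathcal H_0$, a strongly continuous orthogonal group $(V_t)$ on $\mathcal H_0$, and a family $\mathcal R$ of rigid trajectories, countable if $\mathcal H$ is separable, with the following properties.*

(i) *$v(t)=V_tv(0)$ for $v\in\mathcal R$, and the vectors $v(0)$ span a dense subspace of $\mathcal H_0$.*

(ii) *Every limit curve has the form $z(h)=V_h\mathrm{Pr}_{\mathcal H_0}z(0)+r(h)$, where*
$$\langle r(h),r(h')\rangle\le\chi(h-h')$$
*for a bounded continuous function $\chi$, depending on $z$, that tends to zero at $\pm\infty$.*

*Proof* Let $\mathcal V$ be the set of curves $v$ such that $z(h-\tau_n)\rightharpoonup v(h)$ for all $h$, for some limit curve $z$ and some $\tau_n\to+\infty$. This set contains the points of $S$ and is invariant under time shifts.

**Claim 1** For $v,z,\tau_n$ as above and any limit curve $z'$, the function $h\mapsto\langle v(h),z'(h)\rangle$ is constant. Moreover,
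$$\lim_{n\to\infty}\ \lim_{h\to+\infty}\langle z(h-\tau_n),z'(h)\rangle=\langle v(0),z'(0)\rangle.\tag{4}$$

Write $z(h)=QU_he$ and $z'(h)=Q'U'_he'$, and define
$$B_h(\xi,\xi'):=\langle QU_h\xi,Q'U_h'\xi'\rangle.$$
These bilinear forms have norm at most one. By Lemma 4(ii), $B_h(U_se,U'_{s'}e')$ is nondecreasing in $h$. By density, the limits $B_\pm:=\lim_{h\to\pm\infty}B_h$ exist pointwise on $\mathcal K\times\mathcal K'$. They are bounded bilinear forms, hence separately weakly continuous, and
$$B_\pm(U_s\xi,U_s'\xi')=B_\pm(\xi,\xi').$$

Any subsequence of $\{\tau_n\}$ has a further subsequence along which $U_{-\tau_n}e\rightharpoonup f$ and $U'_{\tau_n}e'\rightharpoonup f'$. We work along it. Then $v(h)=QU_hf$. For fixed $h,h'$ and large $n$ we have $h-\tau_n\le h'$, so Lemma 4(ii) gives
$$\langle z(h-\tau_n),z'(h)\rangle\le\langle z(h'),z'(h'+\tau_n)\rangle.$$
In the limit, $B_h(f,e')\le B_{h'}(e,f')$. Letting $h\to+\infty$ and $h'\to-\infty$, we obtain
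$$B_+(f,e')\le B_-(e,f')=\lim_nB_-(e,U'_{\tau_n}e')=\lim_nB_-(U_{-\tau_n}e,e')=B_-(f,e').$$
The function $B_h(f,e')=\langle v(h),z'(h)\rangle$ is nondecreasing, being a pointwise limit of nondecreasing functions. It is therefore constant. Finally, $B_+(U_{-\tau_n}e,e')\to B_+(f,e')=\langle v(0),z'(0)\rangle$. Since the first subsequence was arbitrary, (4) follows.

**Claim 2** Assertion (i) holds.

Apply Claim 1 to shifts of $z'$ and pass to the limit. This shows that $\langle v(h),v'(h)\rangle$ is constant for all $v,v'\in\mathcal V$. In particular, $\|v(h)\|$ is constant.

Each $v\in\mathcal V$ takes values in $C$ and inherits the property in Lemma 4(i). For the trajectory $y$ starting at $v(h)$, this gives
$$\|y(\tau)\|^2-2\langle y(\tau),v(h+\tau)\rangle\le-\|v(h)\|^2=-\|v(h+\tau)\|^2.$$
Hence $y(\tau)=v(h+\tau)$, so every $v(h+\cdot)$ is a trajectory.

Let $\mathcal H_0$ be the closed span of $\{v(0):v\in\mathcal V\}$. The maps $v(0)\mapsto v(t)$ preserve inner products, and $\mathcal V$ is shift invariant. They therefore extend to a strongly continuous orthogonal group $(V_t)$ on $\mathcal H_0$. By the mean ergodic theorem, every $v\in\mathcal V$ is rigid. Let $\mathcal R$ be any subfamily whose initial values span a dense subspace of $\mathcal H_0$. It can be chosen countable if $\mathcal H$ is separable.

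**Claim 3** Assertion (ii) holds.

Put $m=\mathrm{Pr}_{\mathcal H_0}z(0)$. Claim 1 gives $\mathrm{Pr}_{\mathcal H_0}z(h)=V_hm$. Thus $r(h):=z(h)-V_hm$ is orthogonal to $\mathcal H_0$, and
$$\langle r(h-\tau),r(h)\rangle=\langle z(h-\tau),z(h)\rangle-\langle V_{-\tau}m,m\rangle.$$
This expression is nondecreasing in $h$. Its limit $\chi(\tau)$ as $h\to+\infty$ is bounded, even and Lipschitz, and it gives the required upper bound.

Let $\tau_n\to+\infty$. By Lemma 4(iii), along a subsequence $z(\cdot-\tau_n)$ converges pointwise weakly to some $v\in\mathcal V$. Then
$$\langle V_{-\tau_n}m,m\rangle=\langle z(-\tau_n),m\rangle\to\langle v(0),m\rangle=\langle v(0),z(0)\rangle.$$
Together with (4), this gives $\chi(\tau_n)\to0$ along the subsequence. Hence $\chi(\tau)\to0$ as $|\tau|\to\infty$. □

We fix $\mathcal R$ from now on. Its choice involves only $F$ and $C$.

**Lemma 6** *Let $y_n$ be trajectories with bounded initial points. Let $\{\pi_n\}$ be diffuse, each $\pi_n$ having finite support in $[0,\infty)$. Suppose that*
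$$\sup_J\Big\|\int_J(v(t)-\bar v)\,d\pi_n(t)\Big\|\to0\quad\forall v\in\mathcal R,$$
*where $J$ ranges over intervals. Then every weak cluster point of $\int y_n\,d\pi_n$ lies in $S$.*

*Proof* Passing to a subsequence, we may assume that (2) holds and that $p:=z(0)$ is the given cluster point. Let $m=\mathrm{Pr}_{\mathcal H_0}p$, and let $q$ be the orthogonal projection of $p$ onto the space of $V$-invariant vectors. Then
$$z(h)-q=V_h(m-q)+r(h),\qquad\langle q,p-q\rangle=0.$$
By the mean ergodic theorem and Lemma 5(ii), the means $T^{-1}\int_0^Tz(h+\tau)\,dh$ converge strongly to $q$ for each $\tau$. In particular, $q\in C$. Let $y$ be the trajectory starting at $q$. Averaging Lemma 4(i) in $h$ gives $\|y(\tau)\|^2-2\langle y(\tau),q\rangle\le-\|q\|^2$. Hence $y\equiv q$ and $q\in S$.

The vectors $\xi\in\mathcal H_0$ with $\sup_J\|\int_JV_{-t}\xi\,d\pi_n(t)\|\to0$ form a closed subspace. By the hypothesis and (1), it contains $v(0)-\bar v$ for all $v\in\mathcal R$. By Lemma 5(i), it therefore contains $m-q$. Moreover, uniformly in $s$ and $J$,
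$$\Big\|\int_Jr(s-t)\,d\pi_n(t)\Big\|^2\le\iint|\chi(t-t')|\,d\pi_n(t)\,d\pi_n(t')\to0,$$
because $\{\pi_n\}$ is diffuse. Consequently,
$$\delta_n:=\sup_{s,J}\Big\|\int_J(z(s-t)-q)\,d\pi_n(t)\Big\|\to0.$$

Fix an integer $N\ge1$. For large $n$, the atoms of $\pi_n$ have mass at most $1/N$. We can then cover its support by disjoint consecutive intervals $J_1,\dots,J_N$, with endpoints $0=\tau_0\le\dots\le\tau_N$ and $\pi_n(J_i)\le2/N$. The function $\psi_n=\|y_n-q\|^2$ is nonincreasing. For $t\in J_i$, Lemma 4(i) applied to $y_n(t+\cdot)$ gives
$$2\langle y_n(t),p-q\rangle\le\psi_n(\tau_{i-1})-\psi_n(\tau_i)+2\langle y_n(\tau_i),z(\tau_i-t)-q\rangle.$$
Integrating over $J_i$ and summing, we obtain
$$2\Big\langle\int y_n\,d\pi_n,\ p-q\Big\rangle\le\frac2N\psi_n(0)+2N\|y_n(0)\|\,\delta_n.$$
Let $n\to\infty$ and then $N\to\infty$. This yields $\|p-q\|^2=\langle p,p-q\rangle\le0$, so $p=q\in S$. □

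## 3 Convergence Results

The following is the algorithm of [1], written for a set-valued mapping.

**Algorithm 1**

*Initialization.* Choose $x^0\in C$, $\mu$, $\{\lambda_k\}$ and $\{\alpha_k\}$.

*Step 1.* Choose $u^k\in F(x^k)$ and $w^k\in\partial_2g(x^k,x^k)$.

*Step 2.* Put $d^k=u^k+\alpha_kw^k$, $\eta_k=\max\{\mu,\|d^k\|\}$ and $x^{k+1}=\mathrm{Pr}_C\big(x^k-\frac{\lambda_k}{\eta_k}d^k\big)$. Increase $k$ by one and return to Step 1.

By a *run* we mean a sequence produced in this way, with $\{w^k\}$ bounded whenever $\{x^k\}$ is bounded. This property and the existence of $x^*$ are also used in the proof in [1]. For a run, put
$$\gamma_k=\frac{\lambda_k}{\eta_k},\quad t_k=\sum_{j<k}\gamma_j,\quad\beta_k=\alpha_k\gamma_k,\quad a_k=\|x^k-x^*\|^2,\quad\varphi=g(x^*,\cdot).$$
Fix $w^*\in\partial_2g(x^*,x^*)$ and define
$$\mu_0:=\sup\{\|u\|:\ u\in F(x),\ x\in C,\ \|x-x^*\|\le1+\|w^*\|/\rho\}<\infty.$$

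**Lemma 7** *Under* (B1)–(B4), *every run has the following properties.*

(i) *For all $k$,*
$$a_{k+1}\le a_k-2\beta_k\big(\rho a_k+\varphi(x^k)\big)+\lambda_k^2.\tag{5}$$

(ii) *The sequences $\{x^k\}$, $\{u^k\}$, $\{w^k\}$, $\{\eta_k\}$ are bounded, $\beta_k\to0$, and $\sum\beta_k=\infty$. If $\mu>\mu_0$, then $\eta_k=\mu$ for all large $k$.*

(iii) *Let $y(t_k+\cdot)$ be a trajectory, and let $M$ bound its Lipschitz constant, $\|u^k\|$ and $\|d^k\|$. Then*
$$\|x^{k+1}-y(t_{k+1})\|^2\le\|x^k-y(t_k)\|^2-2\beta_k\langle w^k,x^k-y(t_k)\rangle+4M^2\gamma_k^2.\tag{6}$$

*Proof* (i) Nonexpansiveness of the projection gives, for $x\in C$,
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-2\gamma_k\langle d^k,x^k-x\rangle+\gamma_k^2\|d^k\|^2.\tag{7}$$
Take $x=x^*$. We have $\gamma_k\|d^k\|\le\lambda_k$ and $\langle u^k,x^k-x^*\rangle\ge0$. Also $\langle w^k,x^k-x^*\rangle\ge-g(x^k,x^*)\ge\varphi(x^k)+\rho a_k$. This proves (5).

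(ii) Put $R_*=\|w^*\|/\rho$. Then $-2\varphi(x^k)\le2\|w^*\|\sqrt{a_k}\le\rho a_k+\rho R_*^2$. Since $\beta_k\le\alpha_k\lambda_k/\mu\to0$, inequality (5) gives, for large $k$,
$$(a_{k+1}-R_*^2)^+\le(1-\rho\beta_k)(a_k-R_*^2)^++\lambda_k^2.$$
By Lemma 2, $\{x^k\}$ is bounded, and hence so are the other three sequences. This part uses only $\sum\lambda_k^2<\infty$ and the boundedness of $\{\alpha_k\}$. Now (B4) gives $\sum\beta_k=\infty$, so $\limsup\|x^k-x^*\|\le R_*$ by Lemma 2. Thus $\limsup\|d^k\|\le\mu_0$, which proves the last assertion.

(iii) Write $y_0=y(t_k)$ and $y_1=y(t_{k+1})$. Monotonicity of $A$ gives $\frac{d}{dt}\|y(t)-x^k\|^2\le2\langle u^k,x^k-y(t)\rangle$ a.e. Therefore
$$\|y_1-x^k\|^2\le\|y_0-x^k\|^2+2\gamma_k\langle u^k,x^k-y_0\rangle+M^2\gamma_k^2.$$
Insert this and (7), with $x=y_0$, into the identity
$$\|x^{k+1}-y_1\|^2=\|x^{k+1}-y_0\|^2+\|x^k-y_1\|^2-\|x^k-y_0\|^2-2\langle x^{k+1}-x^k,y_1-y_0\rangle.$$
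The last term is at most $2M^2\gamma_k^2$, and (6) follows. □

The resonance of a run with a rigid trajectory $v$ is measured by
$$\Delta_n(v,L):=\max\Big\{\int\Big|\sum_{k=l}^{n-1}\beta_ke^{i\omega t_k}\Big|^2d\sigma_v(\omega):\ 0\le l\le n,\ \sum_{k=l}^{n-1}\beta_k\le L\Big\}.$$
By (1), the integral equals $\|\sum_{k=l}^{n-1}\beta_k(v(t_k)-\bar v)\|^2$. For fixed $L$, the smallest admissible $l$ tends to infinity with $n$.

We also define $g_v(x,y):=\langle x-v(0),y-x\rangle$, and for this bifunction we always take $w^k=x^k-v(0)$. It satisfies (B1) and (B3), with $x^*=\bar v$ by Lemma 3.

**Theorem 1** *Assume* (B1)–(B4), *and consider a run of Algorithm 1.*

(i) *Let $\mathcal N$ be an infinite set of indices. Suppose that $\Delta_n(v,L)\to0$ along $\mathcal N$ for all $v\in\mathcal R$ and $L>0$. Then $\|x^n-x^*\|\to0$ along $\mathcal N$.*

(ii) *Let $v$ be any rigid trajectory and let $g=g_v$. If $\|x^n-x^*\|\to0$, then $\Delta_n(v,L)\to0$ for all $L>0$.*

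*Proof* Put $R=\sup\|x^k-x^*\|$, $b=\|w^*\|R$ and $c=4R\sup\|w^k\|$. Thus $\varphi(x^k)\ge-b$. For $\theta>0$, define
$$\varepsilon(\theta):=\sup\{-\varphi(x):\ x\in C,\ \|x-x^*\|\le R,\ \operatorname{dist}(x,S)^2\le c\theta\}\in[0,b].$$
The functions $\varphi$ and $\operatorname{dist}(\cdot,S)$ are weakly lower semicontinuous, and $\varphi\ge0$ on $S$. By weak compactness, $\varepsilon(\theta)\to0$ as $\theta\downarrow0$.

In Claims 1–3 we assume the hypothesis of (i), and $n\to\infty$ in $\mathcal N$. Let $I_n=[l_n,l_n')$ be intervals of indices such that $l'_n\le n$, the sums $\sum_{k=l_n}^{n-1}\beta_k$ are bounded, and $\theta_n:=\sum_{k\in I_n}\beta_k\to\theta>0$. Then $l_n\to\infty$. Put $\bar x^n=\theta_n^{-1}\sum_{k\in I_n}\beta_kx^k$.

**Claim 1** $\liminf\varphi(\bar x^n)\ge-\varepsilon(\theta)$.

Let $y_n$ be the trajectory starting at $x^{l_n}$. These trajectories have a common Lipschitz constant and stay within distance $R$ of $x^*$. Summing (6) gives
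$$\max_{k\in I_n}\|x^k-y_n(t_k-t_{l_n})\|^2\le c\theta+o(1).$$
Let $\pi_n$ place mass $\beta_k/\theta_n$ at $t_k-t_{l_n}$ for each $k\in I_n$. Then
$$\sup_t\pi_n([t,t+1])\le\theta_n^{-1}\big(1+\sup_k\gamma_k\big)\sup_{k\ge l_n}\alpha_k\to0,$$
so $\{\pi_n\}$ is diffuse. A sum over a subinterval of $I_n$ is a difference of two sums ending at $n-1$. The hypothesis of (i) and (1) therefore give the hypothesis of Lemma 6.

By that lemma, every weak cluster point of $\{\bar x^n\}$ lies within $\sqrt{c\theta}$ of $S$. The claim follows from the weak lower semicontinuity of $\varphi$.

**Claim 2** $(1+2\rho\theta)\limsup a_{l_n'}\le\limsup a_{l_n}+4\rho b\theta^2+2\theta\varepsilon(\theta)$.

By (5), $a_k\ge a_{l'_n}-2b\theta-o(1)$ uniformly for $k\in I_n$. Sum (5) over $I_n$, and use this bound together with the convexity of $\varphi$. We obtain
$$(1+2\rho\theta_n)a_{l'_n}\le a_{l_n}+4\rho b\theta^2-2\theta_n\varphi(\bar x^n)+o(1).$$
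Now apply Claim 1.

**Claim 3** Assertion (i) holds.

Fix $\theta>0$ and an integer $N$. Since $\beta_k\to0$ and $\sum\beta_k=\infty$, for large $n$ we can go backwards from $n$ and cut off $N$ consecutive intervals whose $\beta$-sums tend to $\theta$. Applying Claim 2 to each of them gives
$$\limsup a_n\le R^2(1+2\rho\theta)^{-N}+2b\theta+\varepsilon(\theta)/\rho.$$
Let $N\to\infty$ and then $\theta\downarrow0$.

**Claim 4** Assertion (ii) holds.

Put $\xi(t)=v(t)-\bar v$. Since $x^k\to\bar v$, we have, uniformly in $\tau\in\mathbb R$,
$$\|x^k-v(t_k+\tau)\|^2=\|\xi(0)\|^2+o(1),$$
$$\langle w^k,x^k-v(t_k+\tau)\rangle=\langle\xi(0),\xi(t_k+\tau)\rangle+o(1).$$
Sum (6), with $y=v(\cdot+\tau)$, over an interval $[l,n)$ whose $\beta$-sum is at most $L$. This gives
$$\sum_{k=l}^{n-1}\beta_k\langle\xi(0),\xi(t_k+\tau)\rangle\le\epsilon_n,$$
where $0\le\epsilon_n\to0$ does not depend on $l$ or $\tau$. Take $\tau=-t_j$, multiply by $\beta_j$, and sum over $j\in[l,n)$. The result is $\|\sum_{k=l}^{n-1}\beta_k\xi(t_k)\|^2\le L\epsilon_n$. Hence $\Delta_n(v,L)\to0$. □

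For large $\mu$, the criterion involves only the data. Put $s_k=\sum_{j<k}\lambda_j$ and
$$\Psi_{l,n}(\omega):=\sum_{k=l}^{n-1}\alpha_k\lambda_ke^{i\omega s_k}.$$
Call $l\le n$ *$L$-admissible* if $\Psi_{l,n}(0)\le L$. If $\eta_k=\mu$ eventually, then for large $n$,
$$\Delta_n(v,L)=\mu^{-2}\max_{l\ \mu L\text{-admissible}}\int|\Psi_{l,n}(\omega/\mu)|^2\,d\sigma_v(\omega).\tag{8}$$

**Corollary 1** *Assume* (B2), (B4), *$S\ne\emptyset$ and $\mu>\sup\{\|u\|:u\in F(x),\ x\in C\}$. The following are equivalent.*

(a) *For every $g$ satisfying* (B1) *and* (B3), *every run converges strongly to $x^*$.*

(b) *For every rigid trajectory $v$, the measure $\sigma=\sigma_v$ satisfies*
$$\lim_{n\to\infty}\ \max_{l\ L\text{-admissible}}\int|\Psi_{l,n}(\omega/\mu)|^2\,d\sigma(\omega)=0\quad\forall L>0.\tag{9}$$

*If $\mathcal H$ is separable, there is one finite measure $\sigma$, with $\sigma(\{0\})=0$ and depending only on $F$ and $C$, for which* (9) *is equivalent to* (a).

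*Proof* In every run, $\eta_k=\mu$ eventually. By (8) and Theorem 1(ii), (a) implies (b). By Theorem 1(i), condition (9) for the measures $\sigma_v$, $v\in\mathcal R$, already implies (a).

If $\mathcal R=\{v_j\}$ is countable, take $\sigma=\sum_j2^{-j}\sigma_{v_j}/(1+\sigma_{v_j}(\mathbb R))$. The integrands in (9) are bounded by $L^2$, so (9) holds for $\sigma$ exactly when it holds for every $\sigma_{v_j}$. □

The next result holds for every $\mu$. Case (a) contains [1, Theorem 1], and case (c) is a discrete bilevel counterpart of results in [4, 8].

**Corollary 2** *Under* (B1)–(B4), *every run converges strongly to $x^*$ in each of the following cases:*

(a) *$F$ is paramonotone;*

(b) *$\hat\sigma_v(t)\to0$ as $t\to\infty$ for every rigid trajectory $v$;*

(c) *$\sum|\alpha_{k+1}-\alpha_k|<\infty$, or $|\alpha_{k+1}-\alpha_k|=o(\alpha_k\lambda_k)$.*

*Conversely, suppose that* (b) *fails for some $v$. Fix $\mu>0$, $x^0\in C$ and $\lambda_k\ge0$ with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Then there is a sequence $\{\alpha_k\}$ satisfying* (B4) *and $\sum\lambda_k\alpha_k^2<\infty$ for which a run for $g_v$ does not converge strongly to $x^*$.*

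*Proof* By Lemma 3, (a) implies (b). Under (b), given $\epsilon>0$, choose $T$ such that $|\hat\sigma_v(t)|\le\epsilon$ for $|t|>T$. If $\sum_{k=l}^{n-1}\beta_k\le L$, then
$$\sum_{j,k=l}^{n-1}\beta_j\beta_k\hat\sigma_v(t_k-t_j)\le\epsilon L^2+\hat\sigma_v(0)\,L\,\big(2T+\sup_k\gamma_k\big)\sup_{k\ge l}\alpha_k.$$
Hence $\Delta_n(v,L)\to0$, and Theorem 1(i) applies.

For (c), replace $\gamma_ke^{i\omega t_k}$ by $\int_{t_k}^{t_{k+1}}e^{i\omega t}\,dt$ and sum by parts. For $\omega\ne0$, this gives
$$\Big|\sum_{k=l}^{n-1}\alpha_k\gamma_ke^{i\omega t_k}\Big|\le\frac2{|\omega|}\Big(\alpha_{n-1}+\sum_{k=l}^{n-2}|\alpha_{k+1}-\alpha_k|\Big)+|\omega|\sum_{k=l}^{n-1}\alpha_k\gamma_k^2.\tag{10}$$
Under either condition in (c), the right side tends to zero uniformly over the indices $l$ allowed in $\Delta_n(v,L)$. Since $\sigma_v(\{0\})=0$, dominated convergence gives $\Delta_n(v,L)\to0$.

For the converse, note that $\hat\sigma_v$ is Lipschitz. For a suitable sign and some $\delta>0$, the set $E=\{t\ge0:\pm\hat\sigma_v(t)\ge\delta\}$ therefore contains infinitely many disjoint intervals of a fixed length. The number $t_k$ is known before $\alpha_k$ is chosen, so we may define recursively
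$$\alpha_k=\Big(1+\sum_{j\le k,\ t_j\in E}\lambda_j\Big)^{-1}\ \text{ if }t_k\in E,\qquad\alpha_k=0\ \text{ otherwise}.$$
As noted in the proof of Lemma 7(ii), $\{\eta_k\}$ is bounded. Thus $t_k\to\infty$ and $\gamma_k\to0$, which gives $\sum_{t_k\in E}\lambda_k=\infty$. Hence $\alpha_k\to0$. By the Abel–Dini theorem, $\sum\alpha_k\lambda_k=\infty$ and $\sum\lambda_k\alpha_k^2<\infty$. Finally,
$$\|v(0)-\bar v\|\,\Big\|\sum_{k=l}^{n-1}\beta_k(v(t_k)-\bar v)\Big\|\ge\delta\sum_{k=l}^{n-1}\beta_k.$$
Thus $\Delta_n(v,1)\not\to0$, and Theorem 1(ii) excludes convergence to $x^*$. □

Resonance can therefore occur. Since the family $\mathcal R$ does not depend on $\mu$, we can show that it is exceptional.

**Theorem 2** *Let $\mathcal H$ be separable and assume* (B1)–(B4).

(i) *Every infinite set of indices has an infinite subset $\mathcal N$ for which there is a Lebesgue null set $Z\subset(0,\infty)$ with this property: $\|x^n-x^*\|\to0$ along $\mathcal N$ for every run with $\mu\in(\mu_0,\infty)\setminus Z$.*

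(ii) *If $\sum\lambda_k\alpha_k^2<\infty$, one can take $\mathcal N=\mathbb N$. The whole sequence then converges strongly for almost every $\mu>\mu_0$.*

*The sets $\mathcal N$ and $Z$ do not depend on $g$, on $x^0$, or on the choices in Step 1. If the iterates depend measurably on $\mu$, then* (i) *implies that $\|x^n-x^*\|\to0$ in measure on every bounded subinterval of $(\mu_0,\infty)$.*

*Proof* Put $\Gamma_n(\omega,L)=\max\{|\Psi_{l,n}(\omega)|:l\text{ is }L\text{-admissible}\}$. This function is continuous in $\omega$ and bounded by $L$.

**Claim 1** For each $L$, $\Gamma_n(\cdot,L)\to0$ in measure on bounded intervals. Under the hypothesis of (ii), it tends to zero almost everywhere.

Fix an integer $N\ge1$. Split a tail of $\mathbb N$ into consecutive blocks $I_j$ with $1/N\le\sum_{k\in I_j}\alpha_k\lambda_k\le2/N$, and put
$$h_j(\omega)=\sum_{k\in I_j}\alpha_k\int_{s_k}^{s_{k+1}}e^{i\omega s}\,ds.$$
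By Plancherel's theorem,
$$\|h_j\|_{L^2}^2=2\pi\sum_{k\in I_j}\lambda_k\alpha_k^2\le\frac{4\pi}N\max_{k\in I_j}\alpha_k\to0.$$
Under the hypothesis of (ii), $\sum_j\|h_j\|_{L^2}^2<\infty$, so $h_j\to0$ almost everywhere.

For large $n$, the longest $L$-admissible interval $[l,n)$ contains at most $NL$ whole blocks. Denote the set of their indices by $\mathcal J_n$; these indices tend to infinity with $n$. Every admissible interval consists of some of these blocks and at most two incomplete blocks. Therefore
$$\Gamma_n(\omega,L)\le\frac4N+\sum_{j\in\mathcal J_n}|h_j(\omega)|+|\omega|\sum_{k\ge l}\alpha_k\lambda_k^2.$$
Letting $n\to\infty$ and then $N\to\infty$ proves both assertions.

**Claim 2** The conclusions of the theorem hold.

By Claim 1 and a diagonal extraction, we can choose $\mathcal N$ and a Borel null set $\Omega\subset\mathbb R$ such that $\Gamma_n(\omega,L)\to0$ along $\mathcal N$ for all $\omega\notin\Omega$ and all $L$. In case (ii) we take $\mathcal N=\mathbb N$.

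For each $\omega\ne0$, the set $\{\mu>0:\omega/\mu\in\Omega\}$ is Lebesgue null. Since $\sigma_v(\{0\})=0$, Fubini's theorem shows that $\sigma_v(\mu\Omega)=0$ for almost every $\mu$. The family $\mathcal R$ is countable, so this holds for all $v\in\mathcal R$ outside one null set $Z$.

Let $\mu>\mu_0$ and $\mu\notin Z$. Lemma 7(ii), formula (8) and dominated convergence give
$$\Delta_n(v,L)\le\mu^{-2}\int\Gamma_n(\omega/\mu,\mu L)^2\,d\sigma_v(\omega)\to0\quad\text{along }\mathcal N.$$
Theorem 1(i) now applies. The last assertion is the subsequence characterization of convergence in measure. □

## 4 Examples

**Example 1** (Sharpness of Theorem 2(ii)) Let $C$ be the closed unit disk in $\mathbb R^2$ and let $F(x)=(-x_2,x_1)$. The curve $v(t)=(\cos t,-\sin t)$ is rigid, and $\sigma_v$ has mass $1/2$ at each of $\pm1$. Let $\lambda_k\ge0$ and $\bar\alpha_k\downarrow0$ satisfy
$$\sum\lambda_k^2<\infty,\qquad\sum\lambda_k\bar\alpha_k^2=\infty.$$
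We construct $0\le\alpha_k\le\bar\alpha_k$ satisfying (B4) such that, for every $\mu>1$, no run for $g_v$ converges to $x^*$.

Split a tail of $\mathbb N$ into blocks $I_j=[k_j,k_{j+1})$ with $1\le\sum_{I_j}\lambda_k\bar\alpha_k\le2$, and put $\ell_j=\sum_{I_j}\lambda_k$. Monotonicity of $\{\bar\alpha_k\}$ gives
$$\sum_{k\in I_{j+1}}\lambda_k\bar\alpha_k^2\le2\bar\alpha_{k_{j+1}}\le\frac4{\ell_j}.$$
Hence $\sum1/\ell_j=\infty$. By sweeping $[0,1]$ repeatedly, choose $\omega_j\in[0,1]$ so that every $\omega\in(0,1)$ satisfies $|\omega-\omega_j|\le1/\ell_j$ for infinitely many $j$. For $k\in I_j$, set
$$\vartheta_k=s_k-s_{k_j},\qquad\alpha_k=\tfrac12\bar\alpha_k(1+\cos\omega_j\vartheta_k),$$
and put $\alpha_k=0$ before the first block. Then
$$|\Psi_{k_j,k_{j+1}}(\omega)|=\Big|\sum_{k\in I_j}\bar\alpha_k\lambda_k\Big(\tfrac14e^{i(\omega-\omega_j)\vartheta_k}+\tfrac12e^{i\omega\vartheta_k}+\tfrac14e^{i(\omega+\omega_j)\vartheta_k}\Big)\Big|.$$
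Fix $\omega\in(0,1)$ and consider the infinitely many $j$ just described. The first of the three sums has real part at least $\frac14\cos1$. The other two have frequencies in $[\omega,2]$, so they tend to zero by (10) applied to $\bar\alpha_k,\lambda_k,\vartheta_k$.

It follows that $\sum\alpha_k\lambda_k=\infty$ and that (9) fails for $\sigma_v$ whenever $\mu>1$. Formula (8) and Theorem 1(ii) give the assertion.

For instance, let $\lambda_k=(k+1)^{-\lambda}$ with $\frac12<\lambda<1$, and let $\alpha>0$. The conclusion of Theorem 2(ii) holds for all problems and all sequences $\alpha_k\le(k+1)^{-\alpha}$ satisfying (B4) exactly when $\lambda+2\alpha>1$.

**Example 2** (A threshold for $\mu$ is needed) Let $C=\mathbb R^2\times\{0\}$, $F(x)=(-x_2,x_1,1)$ and $v(t)=(\cos t,-\sin t,0)$. For $g_v$ we always have $\|d^k\|\ge1$, so the iterates are the same for all $\mu\in(0,1]$. The converse part of Corollary 2 gives parameters with $\sum\lambda_k\alpha_k^2<\infty$ for which convergence to $x^*$ fails on this whole interval.

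**Example 3** (Paramonotone but not weakly closed) Let $C=\mathcal H=\mathbb R\times\ell^2$. With $\{e_n\}$ the standard basis and $De_n=e_n/n$, define
$$F(s,x)=(s-2\|x\|,\ x+Dx).$$
This mapping is Lipschitz continuous. It is strictly monotone, because
$$\langle F(s,x)-F(s',x'),(s-s',x-x')\rangle\ge\big(|s-s'|-\|x-x'\|\big)^2+\langle D(x-x'),x-x'\rangle.$$
Thus $S=\{0\}$ and Corollary 2(a) applies. However, $z^n=(1,e_n)\rightharpoonup(1,0)$ while $F(z^n)\rightharpoonup(-1,0)\ne F(1,0)$, so $F$ is not weakly closed. Moreover, $\langle F(z^n),z^n\rangle=1/n\to0$ although $(1,0)\notin S$. Hence $F$ is not demipositive, and the cluster point argument of [1] fails for it.

**Example 4** (No dissipation) Let $C=\mathcal H=\ell^2(\mathbb Z)$ and $F=\frac12(\Lambda-\Lambda^*)$, where $\Lambda$ is the bilateral shift. Then $F\ne0$ and $\langle Fx,x\rangle=0$ for all $x$, so $F$ is not paramonotone. Under the Fourier transform, $F$ becomes multiplication by $i\sin\vartheta$, so every $\sigma_v$ is absolutely continuous. By the Riemann–Lebesgue lemma and Corollary 2(b), every run converges strongly under (B1), (B3) and (B4), for every $\mu>0$.

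## References

1. Anh, P.N., Thuy, L.Q., Anh, T.T.H.: Strong convergence theorem for the lexicographic Ky Fan inequality. Vietnam J. Math. **46**, 517–530 (2018)
2. Blum, J.R., Hanson, D.L.: On the mean ergodic theorem for subsequences. Bull. Amer. Math. Soc. **66**, 308–311 (1960)
3. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
4. Boţ, R.I., Nguyen, D.-K.: Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852
5. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
6. Bruck, R.E.: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114–126 (1974)
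7. Bruck, R.E.: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. **18**, 15–26 (1975)
8. Cominetti, R., Peypouquet, J., Sorin, S.: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**, 3753–3763 (2008)
9. Dafermos, C.M., Slemrod, M.: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97–106 (1973)
10. Foguel, S.R.: Powers of a contraction in Hilbert space. Pac. J. Math. **13**, 551–562 (1963)
11. Hieu, D.V., Moudafi, A.: Regularization projection method for solving bilevel variational inequality problem. Optim. Lett. **15**, 205–229 (2021)
12. Maingé, P.-E.: Projected subgradient techniques and viscosity methods for optimization with variational inequality constraints. Eur. J. Oper. Res. **205**, 501–506 (2010)
13. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
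14. Putnam, C.R.: Commutation Properties of Hilbert Space Operators and Related Topics. Springer, Berlin (1967)
15. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc. **149**, 75–88 (1970)
16. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. SIAM J. Optim. **35**, 369–399 (2025)
17. Vuong, P.T., Strodiot, J.J., Nguyen, V.H.: Projected viscosity subgradient methods for variational inequalities with equilibrium problem constraints in Hilbert spaces. J. Glob. Optim. **59**, 173–190 (2014)
18. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)
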